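\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.8cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Ih}{\hat{\mathfrak{I}}_d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eps}{\varepsilon}

\title{Counting the Edges:\\ How Many Segments Does an Antithetic Sampler Need?}
\author{Claude}
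\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many antithetic schemes draw a point on one of finitely many line segments in the unit cube. We ask how many segments are needed to control the variance for all integrands that depend on the first $n$ binary digits of their arguments. Fix the sample size $d\geq3$ and a tolerance $\eps>0$, and allow $N$ segments in $m$ directions, with possibly unequal probabilities. We find constants $c,C>0$ such that: i) if $n\geq Ne^{Cm}$, every scheme has, for some integrand, at least $1-\eps$ times the variance of a single draw; ii) if $n\leq Ne^{cm}$, with $N\geq m$ and $m$ large enough, some scheme with exactly uniform marginals and constant sum has at most $1/(d-1)+\eps$ times that variance, for all such integrands in any number of variables; iii) as $n$ grows, no constant-sum scheme improves on $1/(d-1)$. The number of segments needed is therefore of order $\log n$, which is doubly logarithmic in the grid size. The construction is probabilistic and its constants are large.
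\end{abstract}
{\it Keywords: Antithetic variables, Countermonotonicity, Expanders, Latin hypercube, Worst-case variance}

\section{Introduction}

An antithetic Monte Carlo method estimates the integral of $f$ over $[0,1]^p$ from $d$ points that are individually uniform but jointly dependent. One chooses a random vector $\U=(U_1,\ldots,U_d)$ with $\mathcal U[0,1]$ marginals, draws independent copies $\U^1,\ldots,\U^p$, and computes
\[
\Ih(f)=\frac1d\sum_{l=1}^d f(U^1_l,\ldots,U^p_l).
\]
Write $\sigma^2(f)$ for the variance of a single draw. Independent sampling gives $\Var\,\Ih(f)=\sigma^2(f)/d$. Dependence can lower this value, but it can also raise it as far as $\sigma^2(f)$.

It has long been known that one random number is enough to drive $\U$ when the integrand is given in advance. For a bounded $f$ of one variable, \cite{HM56} and \cite{H58} approach the smallest possible variance by cutting the unit interval into pieces and permuting them. \cite{V90} gives the corresponding approximation theorem for joint distributions. Practical schemes have to be chosen without reference to $f$, and they are often required to be \emph{strict $d$-countermonotonic} (strict $d$-CTM), meaning that $U_1+\cdots+U_d=d/2$ almost surely \citep{GR81,LA14}. \cite{CCFR} observed that many of these schemes are uniform distributions on the edges of a graph drawn in the cube, and developed a general theory of such samplers. We use their class, with probabilities attached to the edges.

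\begin{definition}[Segment vector]\label{def:seg}
A random vector with $\mathcal U[0,1]$ marginals is a \emph{segment vector with $N$ segments} if
\[
\U=\mathbf a_K+V\mathbf s_K,
\]
where $V\sim\mathcal U[0,1]$, the index $K\in\{1,\ldots,N\}$ is independent of $V$, and $w_k=\PP(K=k)>0$. Its \emph{directions} are the distinct lines $\R\mathbf s_k$. It is \emph{rational} if all $\mathbf a_k$, $\mathbf s_k$ and $w_k$ are rational.
\end{definition}

In \cite{CCFR} all edges have the same probability. A rational segment vector takes that form when each segment is repeated in proportion to $w_k$. Our $N$ does not count these repetitions.

A segment vector can lose most of the benefit of averaging on a simple integrand.

\begin{example}[Circulant variates]\label{ex:ccv}
Let $d\geq3$. The exchangeable circulant variates on a cycle \citep{CCFR}, which are equivalent to a scheme of \cite{GH96}, are a random permutation of
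\[
V,\quad\frac{1-V}{d-1},\quad\frac{2-V}{d-1},\quad\ldots,\quad\frac{d-1-V}{d-1}.
\]
The function $f(x)=\cos(2\pi(d-1)x)$ equals $\cos 2\pi V$ at $d-1$ of these points, so
\[
\Var\,\Ih(f)/\sigma^2(f)=\big((d-1)^2+1\big)/d^2 .
\]
For $d=10$ this is $0.82$, against $0.1$ for independent sampling. After $T$ Latin hypercube iterations the same ratio is attained by $\cos(2\pi d^T(d-1)x)$.
\end{example}

Ordinary Latin hypercube sampling has no such weakness. Its variance is at most $\sigma^2(f)/(d-1)$ for every square-integrable $f$ \citep{O97}, a fact that \cite{CM05} invoke in discussing non-monotone integrands. It is natural to ask whether a segment vector can offer the same guarantee, and how many segments this takes. The answer depends on how finely the integrand is allowed to oscillate.

\begin{definition}[Worst-case variance]
For $n\geq1$, let $\F_{n,p}$ be the space of functions on $[0,1]^p$ that depend only on the first $n$ binary digits of each argument. Put
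\[
R_{n,p}(\U)=\sup_{f\in\F_{n,p},\ \sigma(f)>0}\frac{\Var\,\Ih(f)}{\sigma^2(f)},
\qquad R_n(\U)=\sup_{p\geq1}R_{n,p}(\U).
\]
\end{definition}

Fix $d\geq3$ and a level $\gamma$ strictly between $1/(d-1)$ and $1$. We prove that the largest $n$ for which some strict $d$-CTM vector with at most $N$ segments and $m$ directions has $R_n\leq\gamma$ is
\begin{equation}\label{eq:main}
n=Ne^{\Theta(m)},
\end{equation}
provided that $N\geq m$ and that $m$ exceeds a constant depending on $d$ and $\gamma$. So the number of protected digits is linear in the number of segments and exponential in the number of directions. With well-chosen directions, of order $\log\log M$ segments control every integrand on a grid of $M=2^n$ cells per axis, and fewer do not.

The closest earlier results concern expander graphs. \cite{K84} showed that a fixed family of one-dimensional linear maps does not generate expanders. Amenability gives a similar obstruction for solvable groups of bounded derived length and their actions \citep{LW93,S25}. Our negative result uses the same mechanism, with a bound that is uniform over all real slopes and offsets. In the other direction, logarithmically many random elements make any finite group expand \citep{AR94}. \cite{ALW01} and \cite{MW04} showed that far fewer generators can suffice in semidirect products, because the orbits of a few translations can act like many translations. Our construction borrows this idea. Those papers work with finite groups, whereas we need real slopes, a continuum of frequencies, exactly uniform marginals and an exactly constant sum. We know of no earlier version of \eqref{eq:main}, or of its doubly logarithmic consequence for real segments, even for two variables without a sum constraint.

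Section \ref{sec:limits} gives the negative results, and Section \ref{sec:constr} the construction. Section \ref{sec:cons} combines them and treats bivariate copulas. Section \ref{sec:disc} discusses what is left open. The proofs are collected in the Appendix.

\section{Limits of Sampling on Line Segments}\label{sec:limits}

We write $\F_n=\F_{n,1}$, and $\F_0$ for the constants. The operator $P_n$ averages over dyadic cells of side $2^{-n}$. The norm $\|\cdot\|$ is the $L^2$ norm for the uniform probability, and $\|\cdot\|_2$ is the norm of $L^2(\R)$. Since the marginals are uniform, the triangle inequality gives
\begin{equation}\label{eq:stab}
\big|\sd\,\Ih(f)-\sd\,\Ih(g)\big|\leq\|f-g\|.
\end{equation}

\subsection{The Cost of Straight Edges}

Every segment vector fails in the manner of Example \ref{ex:ccv}, whether or not its sum is constant.

\begin{theo}[Breakdown]\label{th:neg}
There is an absolute constant $C$ with the following property. Let $d\geq2$ and $0<\eps<1$, and let $\U$ be a segment vector with $N$ segments and $m$ directions. Then
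\[
R_{n,1}(\U)\geq1-\eps\qquad\text{for all }n\geq N(C/\eps)^{10dm}.
\]
\end{theo}

The bad integrand is a discretized sum of cosines. Its set of frequencies is almost invariant under multiplication by the slopes, and each frequency is almost blind to the offsets.

\subsection{The Cost of a Constant Sum}

The next bound does not involve segments. It identifies the best level that a strict $d$-CTM vector can reach.

\begin{prop}\label{pr:floor}
Every strict $d$-CTM vector with $\mathcal U[0,1]$ marginals satisfies
\[
R_{n,2}(\U)^{1/2}\geq(d-1)^{-1/2}-2^{1-n}.
\]
\end{prop}

The level $1/(d-1)$ is reached by the limit of the iterated Latin hypercube of \cite{CM05}. This is the strict $d$-CTM vector
\begin{equation}\label{eq:ilh}
X_l=\sum_{t\geq1}\pi_t(l)\,d^{-t},\qquad l=1,\ldots,d,
\end{equation}
where the $\pi_t$ are independent uniform bijections from $\{1,\ldots,d\}$ onto $\{0,\ldots,d-1\}$. For an exchangeable vector $\U$ with uniform marginals, define the symmetric form
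\[
B_\U(f,g)=\E f(U_1)g(U_2).
\]

\begin{lemm}[Reduction to one variable]\label{le:pair}
Let $\U$ be exchangeable with uniform marginals, and let $\beta\geq(d-1)^{-2}$. If $B_\U(f,f)\leq\beta\|f\|^2$ for all centered $f\in\F_n$, then
\[
R_n(\U)\leq\frac{1+(d-1)\beta}{d}.
\]
The vector $\X$ in \eqref{eq:ilh} satisfies the hypothesis for every $n$ with $\beta=(d-1)^{-2}$, so $R_n(\X)\leq1/(d-1)$.
\end{lemm}

\section{A Construction with Few Segments}\label{sec:constr}

Throughout this section $d\geq3$ and $\HH=\{\mathbf u\in\R^d:\sum_lu_l=0\}$. We first build a small bundle of segments in $\HH$ that decorrelates a very wide band of frequencies. We then place scaled copies of the bundle at the points of a truncated Latin hypercube and correct the marginals. Finally we mix several scales.

\subsection{Decorrelation at High Frequencies}

The bundle has $J$ random directions, with $D$ random offsets for each. Call a frequency resonant if averaging over the offsets does not damp it. Resonant frequencies appear at height $e^{O(DJ)}$, by Dirichlet's theorem. A large correlation requires more, namely exponentially many resonant frequencies that differ by products of slopes. The following lemma makes these products arithmetically independent enough to exclude this. For $\vv\in\{-1,0,1\}^J$ write $\lambda^\vv=\prod_k\lambda_k^{v_k}$.

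\begin{lemm}[Separation]\label{le:sep}
Let $\lambda_1,\ldots,\lambda_J$ be independent, with $1/(2d)\leq|\lambda_k|\leq2d$ and densities at most $4d^2$. There is $A=A(d)$ such that, with probability at least $1-2e^{-J}$,
\[
\Big|\sum_{a=1}^Le_a\lambda^{\vv_a}\Big|\geq e^{-AJL}
\]
simultaneously for all $L\geq1$, all distinct $\vv_1,\ldots,\vv_L\in\{-1,0,1\}^J$ and all nonzero $(e_1,\ldots,e_L)\in\{-1,0,1\}^L$.
\end{lemm}

A \emph{segment measure} is a finite combination, with positive rational coefficients, of uniform distributions on segments with rational endpoints, along which no coordinate is constant.

\begin{prop}[Decorrelating bundle]\label{pr:bundle}
Let $0<\eta<1$. There are positive constants $\alpha,c,\xi_0,D_0,J_0$, depending only on $d$ and $\eta$, such that for all integers $D\geq D_0$ and $J\geq J_0$ some random vector $\Y$ in $\HH\cap[-3d,3d]^d$ has the following properties.
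\begin{itemize}
\item[(a)] Its law is a segment measure with at most $4DJ/\alpha$ segments and $J$ directions. Each coordinate projection of each segment has length at least $\alpha$, and each $Y_l$ has density at most $1$.
\item[(b)] If $i\neq j$, $f,g\in L^2(\R)$, and the Fourier transform of $f$ is supported in $\xi_0\leq|\xi|\leq\exp(De^{cJ})$, then
\[
|\E f(Y_i)g(Y_j)|\leq\eta\|f\|_2\|g\|_2 .
\]
\end{itemize}
\end{prop}

\subsection{Exact Uniformity}

Here it is convenient to map $[0,1]$ affinely onto $[-1,1]$, so that strict $d$-CTM vectors lie in $\HH$. The \emph{profile} of a measure on $\HH\cap[-1,1]^d$ is the sum over $l$ of the densities of $|u_l|$ on $[0,1]$. Suppose that a probability measure has constant profile. After a uniform permutation of the coordinates and a common random sign, it becomes exchangeable with $\mathcal U[-1,1]$ marginals.

We therefore need to complete a given profile to a constant. The correction must use few segments and few directions, and it must not restore the correlations that the bundle removed.

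\begin{lemm}[Completion]\label{le:repair}
The following segment measures exist on $\HH\cap[-1,1]^d$.
\begin{itemize}
\item[(a)] For rational $a\in(0,1)$, a measure $\nu_a$ with at most two segments whose profile is $\I_{[a,1]}$ plus a constant. Its first marginal has density at most $4$, and the others have density at most $4(1-a)$.
\item[(b)] Let $\theta$ be rational, and let $0\leq\phi\leq\theta$ be a step function on $[0,1]$ with $S$ steps, rational breakpoints and rational values. There is a measure $\mu_\phi$ with at most $3S+6$ segments and $9$ directions whose profile is $\phi$ plus a constant. Its marginal densities are at most an absolute constant times $\theta$.
\end{itemize}
\end{lemm}

The bundle and the correction together give a sampler that imitates $\X$ on the leading digits and is nearly uncorrelated on a long run of later digits.

\begin{prop}[One scale]\label{pr:stage}
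Let $0<\eta<1$. There are positive $c,D_0,J_0$, depending only on $d$ and $\eta$, with the following property. For each integer $r\geq0$ there are an integer $r'>r$ and a constant $C$, depending only on $d,\eta,r$, such that for all integers $D\geq D_0$, $J\geq J_0$ some exchangeable, rational, strict $d$-CTM segment vector $\U$, with at most $CDJ$ segments and $CJ$ directions, satisfies:
\begin{itemize}
\item[(a)] $|B_\U(f,f)-B_\X(f,f)|\leq\eta\|f\|^2$ for $f\in\F_r$;
\item[(b)] $|B_\U(f,g)|\leq C_d\,\eta\|f\|\|g\|$ for $g\in L^2$ and $f\in\F_n$ with $P_{r'}f=0$, provided $n\leq De^{cJ}$.
\end{itemize}
Here $C_d$ depends only on $d$.
\end{prop}

\subsection{Mixing over Scales}

Proposition \ref{pr:stage} says nothing about the digits between $r$ and $r'$. If we mix samplers whose uncontrolled ranges are disjoint, no integrand can exploit more than a small fraction of them.

\begin{theo}[Safe sampling on few segments]\label{th:pos}
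Let $d\geq3$ and $\eps>0$. There are $c>0$ and $m_0$, depending only on $d$ and $\eps$, such that the following holds for all integers $N\geq m\geq m_0$. Some exchangeable, rational, strict $d$-CTM segment vector $\U$, with at most $N$ segments and at most $m$ directions, satisfies
\[
R_n(\U)\leq\frac1{d-1}+\eps\qquad\text{for all }n\leq Ne^{cm}.
\]
\end{theo}

\begin{rema}
By \eqref{eq:stab}, every square-integrable $f$ satisfies
\[
\sd\,\Ih(f)\leq R_n(\U)^{1/2}\sigma(f)+\|f-P_nf\|.
\]
With $m=N$ and $p$ fixed, the last term is negligible even when the Lipschitz constant of $f/\sigma(f)$ is as large as $\exp(e^{cN})$.
\end{rema}

\section{Optimal Orders}\label{sec:cons}

\subsection{Strictly Countermonotonic Vectors}

\begin{coro}\label{co:main}
Fix $d\geq3$ and $1/(d-1)<\gamma<1$. Let $n_\gamma(N,m)$ be the largest $n$ such that $R_n\leq\gamma$ for some strict $d$-CTM segment vector with at most $N$ segments and at most $m$ directions. There are positive $c,C,m_0$, depending only on $d$ and $\gamma$, such that
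\[
Ne^{cm}\leq n_\gamma(N,m)\leq Ne^{Cm}\qquad\text{for all }N\geq m\geq m_0 .
\]
As $n\to\infty$, the least number of segments that gives $R_n\leq\gamma$ has order $\log n$. If at most $m$ directions are allowed, with $m\geq m_0$ fixed, it has order $n$.
\end{coro}

The level $\gamma=1$ is always met, and by Proposition \ref{pr:floor} a level $\gamma<1/(d-1)$ is never met for large $n$. Only the endpoint $\gamma=1/(d-1)$ is left out.

A Latin hypercube iteration can multiply the number of segments by $d!$, but it creates no new direction. Iterating a fixed segment vector, as in Example \ref{ex:ccv}, therefore cannot reach the order $\log n$.

\subsection{Bivariate Copulas}

Dividing the unit square into $M\times M$ cells turns a pair $(U_1,U_2)$ into a doubly stochastic matrix, as in \cite{HM56}. For $M=2^n$, the second singular value of this matrix is the largest correlation between $f(U_1)$ and $g(U_2)$ over nonconstant $f,g\in\F_n$.

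\begin{coro}\label{co:cop}
Fix $0<\eps<1$ and let $M=2^n\to\infty$. The least number of segments of a bivariate segment vector whose $M\times M$ matrix has second singular value at most $\eps$ has order $\log\log M$. If all slopes are $\pm1$, as in a mixture of shuffles of Min, at least a constant times $\log M$ segments are needed.
\end{coro}

\section{Discussion}\label{sec:disc}

\cite{CCFR} ask which features, beyond uniformity, exchangeability and countermonotonicity, distinguish antithetic schemes. For the worst-case variance, Corollary \ref{co:main} shows that the number of directions is one such feature, and that it limits performance far more strongly than the number of edges does.

Theorem \ref{th:pos} is an existence result. Its constants are large, we have not optimized their dependence on $d$ and $\eps$, and we do not bound the precision of the rational data. An explicit construction would be of interest. We also do not know whether the order $\log n$ can be reached with equal probabilities and no repeated edges. Theorem \ref{th:neg} does apply to that narrower class.

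The proof of Theorem \ref{th:neg} depends on the edges being straight. A bounded number of M\"obius maps can expand at all scales \citep{BY13}, so samplers on finitely many curved arcs may behave differently.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:neg}}
\begin{proof}
All implied constants in this proof are absolute. Fix an integer $\ell\geq2$ and put
\[
h=dm,\qquad S=(\ell+1)^h,\qquad\tau=S^{-2}.
\]

\emph{Slopes.} Uniformity of $U_l$ gives $w_k\leq|s_{kl}|\leq1$. On segment $k$ we can write $U_l=\lambda_{kl}U_1+\beta_{kl}$, where $\lambda_{kl}=s_{kl}/s_{k1}$ depends only on $l$ and the direction. Call $k$ heavy if $w_k\geq\tau/N$. The other segments have total probability at most $\tau$.

List the values $|\lambda_{kl}|$ with $k$ heavy as $\lambda_1,\ldots,\lambda_h$, repeating some if necessary. They lie in $[\tau/N,N/\tau]$. Let $F=\{0,\ldots,\ell-1\}^h$ and $F^+=\{0,\ldots,\ell\}^h$, and put $\gamma_\vv=\prod_i\lambda_i^{v_i}$ for $\vv\in F^+$. Set
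\[
G=(N/\tau)^{h\ell},\qquad Q=\tau^{-SNd},\qquad\Lambda=QG^2N\tau^{-3}.
\]
Then $1/G\leq\gamma_\vv\leq G$.

\emph{Frequencies.} Some of the $\gamma_\vv$ may be extremely close to each other, so we group them. There are fewer than $S^2$ distances $|\log\gamma_\vv-\log\gamma_{\vv'}|$. Hence for some $\delta=\Lambda^{-j}$ with $0\leq j<S^2$, none of them lies in $(\delta/\Lambda,\delta]$. Being at distance at most $\delta/\Lambda$ is then an equivalence relation $\sim$ on $F^+$. Write $[\vv]$ for the class of $\vv$.

Let $q_0=GN/(\delta\tau^2)$. There are at most $SNd$ numbers $q_0\gamma_\vv\beta_{kl}$. By Dirichlet's simultaneous approximation theorem, there is $q\in[q_0,Qq_0]$ such that every $q\gamma_\vv\beta_{kl}$ is within $\tau$ of an integer. Our choices give
\begin{equation}\label{eq:gaps}
q\gamma_\vv\geq\frac N{\tau^2},\qquad
q|\gamma_\vv-\gamma_{\vv'}|\geq\frac N{\tau^2}\ \text{ if }\vv\not\sim\vv',\qquad
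q|\gamma_\vv-\gamma_{\vv'}|\leq\tau\ \text{ if }\vv\sim\vv'.
\end{equation}
For each class $A$ choose a representative $\vv$ and let $\varphi_A(x)=\sqrt2\cos(2\pi q\gamma_\vv x)$. Consider the uniform law on any interval of length at least $\tau/N$. By \eqref{eq:gaps}, the Gram matrix of $1$ and the $\varphi_A$ under this law differs from the identity by $O(\tau)$ in each entry.

\emph{The integrand.} For $E\subset F^+$ define
\[
f_E(x)=\sqrt2\sum_{\vv\in E}|E\cap[\vv]|^{-1/2}\cos(2\pi q\gamma_\vv x).
\]
Then $|f_E|\leq2S$. By \eqref{eq:gaps}, $f_E=\sum_A|E\cap A|^{1/2}\varphi_A+O(1/S)$ uniformly on $[0,1]$. Take $f=f_F$. The Gram estimate and $S^2\tau=1$ give $\sigma^2(f)=\ell^h+O(1)$.

Let $k$ be heavy, let $|\lambda_{kl}|=\lambda_i$, and let $F'$ be the translate of $F$ by the $i$-th unit vector. Translation preserves $\sim$ and the cosine is even. By the choice of $q$,
\[
f(\lambda_{kl}x+\beta_{kl})=f_{F'}(x)+O(1/S).
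\]
Given $K=k$, the variable $U_1$ is uniform on an interval of length at least $\tau/N$. Therefore
\begin{align*}
\E\big[(f(U_l)-f(U_1))^2\mid K=k\big]
&=\sum_A\big(|F'\cap A|^{1/2}-|F\cap A|^{1/2}\big)^2+O(1)\\
&\leq|F'\triangle F|+O(1)=2\ell^{h-1}+O(1).
\end{align*}
The segments that are not heavy contribute at most $\tau(4S)^2=16$ to the unconditional expectation. It follows that
\[
\sd\,\Ih(f)\geq\sigma(f)-O(\ell^{(h-1)/2}).
\]

\emph{Discretization.} We have $\|f'\|_\infty\leq9SqG\leq\Lambda^{S^2}$ and $\log\Lambda=O(NS^3)$. So $|f-P_nf|\leq1$ once $n\geq C'NS^5$, for an absolute $C'$. By \eqref{eq:stab} and $\sigma(P_nf)\leq\sigma(f)$, we get $R_{n,1}\geq1-O(\ell^{-1/2})$. It remains to take $\ell$ of order $\eps^{-2}$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:floor}}
\begin{proof}
The correlation matrix $\Sigma$ of $\U$ has trace $d$ and rank at most $d-1$. Hence $\mathrm{tr}\,\Sigma^2\geq d^2/(d-1)$. For $f(x_1,x_2)=(x_1-\frac12)(x_2-\frac12)$,
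\[
\frac{\Var\,\Ih(f)}{\sigma^2(f)}=\frac1{d^2}\sum_{i,j}\Sigma_{ij}^2\geq\frac1{d-1}.
\]
Also $\sigma(P_nf)=(1-4^{-n})\sigma(f)$, so $\|f-P_nf\|\leq2^{1-n}\sigma(f)$. Now apply \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Lemma \ref{le:pair}}
\begin{proof}
For centered $f\in\F_{n,p}=\F_n^{\otimes p}$,
\begin{equation}\label{eq:var}
d\,\Var\,\Ih(f)=\|f\|^2+(d-1)B_\U^{\otimes p}(f,f).
\end{equation}
The constants are eigenvectors of $B_\U$ with eigenvalue $1$. By \eqref{eq:var} with $p=1$, the eigenvalues on centered functions lie in $[-1/(d-1),\min(\beta,1)]$. An eigenvalue of $B_\U^{\otimes p}$ on centered functions is a nonempty product of these. If it is positive, it has a positive factor or at least two negative factors. In both cases it is at most $\beta$.

On functions of the first $T$ digits in base $d$, the operator of $B_\X$ is the $T$-th tensor power of the $d\times d$ matrix with zero diagonal and all other entries $1/(d-1)$. Its eigenvalues on centered functions are $(-1/(d-1))^t$, $1\leq t\leq T$, which are at most $(d-1)^{-2}$. As $T\to\infty$ these functions become dense in $L^2$.
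\end{proof}

\subsection{Proof of Lemma \ref{le:sep}}
\begin{proof}
Let $q$ be a real polynomial of degree at most two whose largest coefficient has modulus $M>0$. Over $\mathbb C$ it is a constant of modulus at least $M/2$ times two factors of the form $ax+b$ with $\max(|a|,|b|)=1$.

For each factor, $\int_{-2d}^{2d}|ax+b|^{-2/3}dx$ is bounded in terms of $d$. Indeed, if $|a|\leq1/(4d)$ then $|ax+b|\geq1/2$, and otherwise $|ax+b|\geq|x-x_0|/(4d)$ for some real $x_0$. The Cauchy--Schwarz inequality now gives
\[
\E|q(\lambda_k)/\lambda_k|^{-1/3}\leq K_dM^{-1/3}.
\]

Let $P$ be a nonzero integer combination of the monomials $\lambda^\vv$. Write $P=P_+\lambda_J+P_0+P_-\lambda_J^{-1}$, where the three coefficients are combinations of the same kind in $J-1$ variables and at least one is nonzero. Conditioning on these variables and using induction, we obtain $\E|P|^{-1/3}\leq K_d^J$.

There are at most $(2\cdot3^J)^L$ signed sums of exactly $L$ distinct monomials. By Markov's inequality, the probability that one of them has modulus below $e^{-AJL}$ is at most
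\[
(2\cdot3^J)^LK_d^Je^{-AJL/3}\leq e^{-JL}
\]
for large $A$. Summing over $L$ proves the lemma, since sums with fewer than $L$ terms satisfy a stronger bound.
\end{proof}

\subsection{Proof of Proposition \ref{pr:bundle}}
\begin{proof}
Choose $\alpha$ with $1/\alpha$ an integer and $20\sqrt{2d\alpha}\leq\eta$. Put
\[
\kappa=\alpha^2/32,\qquad\xi_0=128d^2/\alpha^2,\qquad c=\alpha/6,\qquad\Xi=\exp(De^{cJ}).
\]

\emph{Step 1: the random bundle.} Draw independent vectors $\mathbf s_k,\mathbf b_{kh}\in\HH$, for $k\leq J$ and $h\leq D$. The first $d-1$ coordinates of $\mathbf s_k$ are iid $\mathcal U[1,2]$, and those of $\mathbf b_{kh}$ are iid $\mathcal U[0,1]$. Given these vectors, let
\[
\Y=\pm\mathbf b_{KH}+\tilde V\mathbf s_K .
\]
Here the sign, $K$ and $H$ are uniform, $\tilde V$ has density $\psi(t)=(1-|t|)_+$, and the four are independent. Then $\Y\in\HH\cap[-3d,3d]^d$. Since $|s_{kl}|\geq1$, each $Y_l$ has density at most $1$.

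Fix $i\neq j$ and let $\lambda_k=-s_{ki}/s_{kj}$. These variables satisfy the hypotheses of Lemma \ref{le:sep}. To bound the density, vary $s_{ki}$ if $i,j<d$, and vary a coordinate outside $\{i,j\}$ otherwise. In each case $\lambda_k$ is monotone in that coordinate, with derivative at least $1/(4d^2)$ in modulus.

Since $d\geq3$, the linear form $xb_{khi}+yb_{khj}$ in the $d-1$ free coordinates has a coefficient of modulus at least $|x|/2$. Thus
\begin{equation}\label{eq:decay}
\big|\E\exp\big(2\pi\mathrm i(xb_{khi}+yb_{khj})\big)\big|\leq1/|x|.
\end{equation}
Define
\[
\phi_k(x,y)=\frac1D\sum_{h=1}^D\cos2\pi(xb_{khi}+yb_{khj}),\qquad
\omega_k(x)=\max_{|u|\leq1/\alpha}|\phi_k(x,\lambda_kx+u)|,
\]
and the two sets of resonant frequencies
\[
Z^\iota=\Big\{x\in\R:\frac1J\sum_k\omega_k(x\lambda_k^{-\iota})>\alpha\Big\},\qquad\iota=0,1.
\]

\emph{Step 2: a large deviation bound.} Suppose that fixed points $(x_{ka},y_{ka})$, $k\leq J$, $a\leq L$, satisfy
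\begin{equation}\label{eq:diss}
\Big|\sum_ae_ax_{ka}\Big|\geq2^{L+4}/\alpha^2\quad\text{for all $k$ and all nonzero }(e_a)\in\{-1,0,1\}^L.
\end{equation}
We claim that, over the choice of the offsets,
\begin{equation}\label{eq:ld}
\PP\Big(\sum_{k,a}|\phi_k(x_{ka},y_{ka})|\geq\alpha JL/2\Big)\leq2^{JL}e^{-2\kappa DJL}.
\end{equation}
The argument is the classical one with Riesz products \citep[cf.][]{R60}. Fix signs $\varsigma_{ka}$ and put $\beta=\alpha/2$ and $z_{kha}=\varsigma_{ka}\cos2\pi(x_{ka}b_{khi}+y_{ka}b_{khj})$. By convexity,
\[
\exp\Big(\beta\sum_az_{kha}\Big)\leq(\cosh\beta)^L\prod_a(1+z_{kha}\tanh\beta).
\]
Expand the product into complex exponentials indexed by $(e_a)\in\{-1,0,1\}^L$. The term of index zero is $1$, and the other coefficients have total modulus at most $2^L$. By \eqref{eq:decay} and \eqref{eq:diss}, the expectation of the right side is at most
\[
e^{\beta^2L/2}(1+\beta^2/4)\leq e^{3\beta^2L/4}.
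\]
The $DJ$ offsets are independent, so Markov's inequality gives
\[
\PP\Big(\sum_{k,h,a}z_{kha}\geq\beta DJL\Big)\leq e^{-\beta^2DJL/4}=e^{-2\kappa DJL}.
\]
A union bound over the signs proves \eqref{eq:ld}.

\emph{Step 3: few resonances differ by products of slopes.} Let
\[
I_1=\{x:\xi_0/(2d)\leq|x|\leq e^{\kappa DJ}\},\qquad
I_L=\{x:e^{\kappa DJ(L-1)}\leq|x|\leq e^{\kappa DJL}\}\quad(L\geq2).
\]
We show that for $D\geq D_0$, with probability at least $1-4e^{-J}$, the following hold for $\iota=0,1$:
\begin{itemize}
\item[(i)] $Z^\iota$ does not meet $I_1$;
\item[(ii)] if $L\geq2$ and $x\in I_L$, then $x\lambda^\vv\in Z^\iota$ for fewer than $L$ vectors $\vv\in\{-1,0,1\}^J$.
\end{itemize}
Condition on directions for which the conclusion of Lemma \ref{le:sep} holds. If (i) or (ii) fails, there are $L\geq1$, $\iota$, $x\in I_L$, distinct $\vv_1,\ldots,\vv_L$ (with $\vv_1=0$ if $L=1$) and $|u_{ka}|\leq1/\alpha$ such that the points
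\[
x_{ka}=x\lambda^{\vv_a}\lambda_k^{-\iota},\qquad y_{ka}=\lambda_kx_{ka}+u_{ka}
\]
satisfy $\sum_{k,a}|\phi_k(x_{ka},y_{ka})|>\alpha JL$.

Put $\varrho=\alpha/(40d)$. Move $x$ to a fixed net of $I_L$ with mesh $\varrho(2d)^{-J-2}$, and each $u_{ka}$ to a fixed net of $[-1/\alpha,1/\alpha]$ with mesh $\varrho$. The function $\phi_k$ is $2\pi d$-Lipschitz in each variable, so each term changes by at most $6\pi d\varrho<\alpha/2$. Hence the event in \eqref{eq:ld} occurs for one of at most $e^{(\kappa D+A')JL}$ configurations, where $A'=A'(d,\alpha)$. These configurations do not depend on the offsets.

Each configuration satisfies \eqref{eq:diss}. For $L=1$ this is because $|x_{k1}|\geq\xi_0/(2d)^2=32/\alpha^2$. For $L\geq2$, Lemma \ref{le:sep} gives
\[
\Big|\sum_ae_ax_{ka}\Big|\geq\frac1{2d}\,e^{(\kappa D/2-A)JL}\geq2^{L+4}/\alpha^2
\]
if $D_0$ is large. The conditional probability of failure is thus at most $\sum_Le^{(A'+1-\kappa D)JL}$. This is at most $2e^{-J}$ when $\kappa D_0\geq A'+2$, which proves the claim.

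For large $J_0$ we can therefore fix the directions and offsets so that (i) and (ii) hold for all $d(d-1)$ pairs $(i,j)$.

\emph{Step 4: ranking the resonances.} Let
\[
Z=(Z^0\cup Z^1)\cap\{x:\xi_0/(2d)\leq|x|\leq2d\,\Xi\},\qquad t=\lfloor\alpha J/3\rfloor .
\]
If $J_0$ is large, then (i) and (ii) give, for every $x\in Z$,
\begin{equation}\label{eq:count}
\#\{\vv\in\{-1,0,1\}^J:x\lambda^\vv\in Z\}\leq\frac{2\log(2d\,\Xi)}{\kappa DJ}<e^{cJ}\leq2^t .
\end{equation}
Put $Z_0=Z$. Let $Z_{r+1}$ be the set of $x\in Z_r$ such that at least $\alpha J$ indices $k$ have $x\lambda_k\in Z_r$ or $x/\lambda_k\in Z_r$. These are Borel sets.

We claim that $Z_t$ is empty. From $x\in Z_t$ we could walk successively into $Z_{t-1},\ldots,Z_0$, multiplying or dividing by a slope with a new index at each step. There would be at least $\alpha J-t\geq2t$ choices of index each time. At most $t!\leq t^t$ index sequences give the same $\vv$. So at least $2^t$ vectors $\vv$ would have $x\lambda^\vv\in Z$, contrary to \eqref{eq:count}.

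Define the rank of $x\in Z$ as the largest $r$ with $x\in Z_r$. Then for each $x\in Z$, fewer than $\alpha J$ indices $k$ are such that $x\lambda_k$ or $x/\lambda_k$ lies in $Z$ and has rank at least that of $x$.

\emph{Step 5: the correlation bound.} Use the convention $\hat f(x)=\int f(y)e^{-2\pi\mathrm ixy}dy$. Then
\[
\E f(Y_i)g(Y_j)=\frac1J\sum_k\iint\hat f(x)\hat g(y)\,\phi_k(x,y)\,\hat\psi\big(s_{kj}(y-\lambda_kx)\big)\,dx\,dy .
\]
This holds for Schwartz functions by Fourier inversion, and it extends to $L^2$ because both sides are bounded bilinear forms.

We have $|\hat\psi(s_{kj}u)|\leq\Psi(u):=\min(1,u^{-2})$. Put $G=|\hat g|*\Psi$, so that $\|G\|_2\leq4\|g\|_2$. The integral of $\Psi$ over $|u|>1/\alpha$ is $2\alpha$. Hence
\begin{equation}\label{eq:four}
|\E f(Y_i)g(Y_j)|\leq\frac1J\sum_k\int|\hat f(x)|\,\omega_k(x)\,G(\lambda_kx)\,dx+2\alpha\sqrt{2d}\,\|f\|_2\|g\|_2 .
\end{equation}

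Call a family of weights $0\leq\chi_k\leq1$ \emph{thin} if either $\sum_k\chi_k(x)\leq\alpha J$ for all $x$, or $\sum_k\chi_k(x/\lambda_k)\leq\alpha J$ for all $x$. For a thin family, the Cauchy--Schwarz inequality and the substitution $y=\lambda_kx$ give
\[
\frac1J\sum_k\int|\hat f(x)|\,\chi_k(x)\,G(\lambda_kx)\,dx\leq\sqrt{2d\alpha}\,\|f\|_2\|G\|_2 .
\]
For $\xi_0\leq|x|\leq\Xi$, the weight $\omega_k(x)$ is at most the sum of
\begin{gather*}
\omega_k(x)\,\I\{x\notin Z^0\},\qquad\omega_k(x)\,\I\{\lambda_kx\notin Z^1\},\\
\I\{x,\lambda_kx\in Z,\ \mathrm{rank}(\lambda_kx)\geq\mathrm{rank}(x)\},\qquad
\I\{x,\lambda_kx\in Z,\ \mathrm{rank}(\lambda_kx)<\mathrm{rank}(x)\}.
\end{gather*}
The first two families are thin by the definition of $Z^0$ and $Z^1$. The last two are thin by Step 4. So for $f$ as in (b), the right side of \eqref{eq:four} is at most $18\sqrt{2d\alpha}\,\|f\|_2\|g\|_2$.

\emph{Step 6: rational segments.} The expectation $\E f(Y_i)g(Y_j)$ is an average of terms
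\[
\int\psi(t)f(b_i+s_it)g(b_j+s_jt)\,dt .
\]
For $f$ as in (b), both $f$ and $f'$ are bounded by a constant depending on $\Xi$ times $\|f\|_2$. After the substitution $y=b_j+s_jt$, we see that each term is continuous in $(\mathbf b,\mathbf s)$, uniformly over $\|f\|_2,\|g\|_2\leq1$. We may thus make all $\mathbf s_k$ and $\mathbf b_{kh}$ rational, within their original ranges, at a cost of $\alpha\|f\|_2\|g\|_2$.

Finally, replace $\psi$ by its averages over the $2/\alpha$ intervals of length $\alpha$ that make up $[-1,1]$. This changes $\psi$ by at most $\alpha$. Since $|s_i|,|s_j|\geq1$, it costs at most $\alpha\|f\|_2\|g\|_2$ more. Now (a) holds, and the total constant is at most $20\sqrt{2d\alpha}\leq\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{le:repair}}
\begin{proof}
(a) For odd $d$, take the segment from $(1,0,-1)$ to $(a,-1,1-a)$. For even $d$, take the segment from $(1,-1,-1,1)$ to $(a,0,1-a,-1)$. Fill the remaining coordinates with pairs that run from $(1,-1)$ to $(-1,1)$. The segment lies in $\HH$. Let $\rho_a$ be the uniform law on it.

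The marginals of $\rho_a$ are $\mathcal U[a,1]$, $\mathcal U[-1,0]$, $\mathcal U[-1,1-a]$ and $d-3$ copies of $\mathcal U[-1,1]$. Its profile is
\[
\frac{\I_{[a,1]}}{1-a}-\frac{\I_{[1-a,1]}}{2-a}+\text{constant}.
\]
In $\rho_a+\frac a{2-a}\rho_{1-a}$ the terms in $\I_{[1-a,1]}$ cancel. The coefficient of $\I_{[a,1]}$ is
\[
k_a=\frac1{1-a}-\frac a{(2-a)(1+a)}\geq\frac1{1-a}-\frac12\geq\frac1{2(1-a)} .
\]
Take $\nu_a=k_a^{-1}\big(\rho_a+\frac a{2-a}\rho_{1-a}\big)$. Its first marginal has density at most $2(1-a)\big(\frac1{1-a}+1\big)\leq4$. The others have density at most $4(1-a)$.

(b) For even $d$, push the measure $d^{-1}\phi(x)\,dx$ forward by $x\mapsto x(1,-1,\ldots,1,-1)$.

For odd $d$, extend the vectors
\[
\mathbf z_1=(1,-\tfrac12,-\tfrac12),\qquad\mathbf z_2=(1,-\tfrac14,-\tfrac34),\qquad\mathbf z_3=(\tfrac34,-\tfrac14,-\tfrac12)
\]
by pairs $(1,-1)$. Push the densities $\phi/d$, $2\phi/d$ and $2(\theta-\phi)/d$ on $[0,1]$ forward by $x\mapsto x\mathbf z_1$, $x\mathbf z_2$ and $x\mathbf z_3$ respectively, and add the results. Write $\langle t\rangle$ for the push-forward of a density by $x\mapsto tx$. The part of the profile that depends on $\phi$ is $1/d$ times
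\[
\Big\{\langle1\rangle+2\langle\tfrac12\rangle
+2\big(\langle1\rangle+\langle\tfrac14\rangle+\langle\tfrac34\rangle\big)
-2\big(\langle\tfrac34\rangle+\langle\tfrac14\rangle+\langle\tfrac12\rangle\big)
+(d-3)\langle1\rangle\Big\}\phi ,
\]
so it equals $\phi$. The rest of the profile is a constant plus $\sum_t\frac{2\theta}{dt}\I_{[0,t]}$, where $t$ runs over $\frac14,\frac12,\frac34$. Adding the measure $\sum_t\frac{2\theta}{dt}\nu_t$ makes this part constant. The bounds on segments, directions and densities follow by inspection.
\end{proof}

\subsection{Proof of Proposition \ref{pr:stage}}
\begin{proof}
We work on $[-1,1]$, rescaling $\X$ and $\F_n$ accordingly. Implied constants depend only on $d$. Take $\Y$ and the constants from Proposition \ref{pr:bundle}, enlarging $D_0$ so that $(e/2)^{D_0}\geq\eta^{-2}$. Write $\Xi=\exp(De^{cJ})$.

\emph{The main part.} Let $\delta\leq1/(12d)$ be a small positive rational, to be chosen in terms of $d,\eta,r$. Put $\zeta=1-3d\delta$, and choose $T$ with $2d^{1-T}\leq\alpha\delta^2$. Define
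\[
X^{(T)}_l=\sum_{t\leq T}\big(2\pi_t(l)-d+1\big)d^{-t},\qquad\W=\zeta\X^{(T)}+\delta\Y,
\]
with $\Y$ independent of the $\pi_t$. Then $\W\in\HH\cap[-1,1]^d$. Its law is a segment measure with at most $4(d!)^TDJ/\alpha$ segments and $J$ directions. The variable $X_l^{(T)}$ is uniform on the midpoints of $d^T$ equal cells, and $|X_l^{(T)}-X_l|\leq d^{-T}$.

\emph{The marginals.} Let $\Pi$ be the profile of $\W$, and $\Pi^*$ that of $\zeta\X+\delta\Y$. For $0\leq x\leq1$,
\[
\Pi^*(x)=\frac1{2\zeta}\sum_l\big\{\PP(\delta Y_l\geq x-\zeta)+\PP(-\delta Y_l\geq x-\zeta)\big\}.
\]
This function is continuous, non-increasing and piecewise linear with rational data. It equals $d/\zeta\leq2d$ on $[0,1-6d\delta]$.

The laws of $X_l$ and $X_l^{(T)}$ differ by at most $d^{-T}$ on any interval. Moreover $\delta Y_l$ is a mixture of uniform laws on intervals of length at least $\alpha\delta$. Thus
\[
|\Pi-\Pi^*|\leq2d^{1-T}/(\alpha\delta)\leq\delta .
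\]

Round $d/\zeta-\Pi^*$ down to a multiple of $\delta$. Almost everywhere, the result is $\phi_0=\delta\sum_\iota\I_{[a_\iota,1]}$, with at most $2d/\delta$ terms and rational $a_\iota\in[1-6d\delta,1)$. The function
\[
\phi=d/\zeta+\delta-\Pi-\phi_0
\]
is a rational step function with values in $[0,3\delta]$. It has at most a constant, depending on $d,\eta,\delta$, times $DJ$ steps.

By Lemma \ref{le:repair}, adding $\mu'=\delta\sum_\iota\nu_{a_\iota}+\mu_\phi$ to the law of $\W$ makes the profile constant. The first marginal of $\mu'$ has density $O(1)$, and all the others have density $O(\delta)$. So $\mu'$ has mass $O(\delta)$, and for $i\neq j$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:corr}
\Big|\int f(u_i)g(u_j)\,d\mu'\Big|=O(\sqrt\delta)\,\|f\|\|g\|.
\end{equation}
Normalize the sum of the two measures, and apply a random permutation and a common random sign. This defines $\U$. It has the required structure and the required numbers of segments and directions.

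The law of $\X$ is invariant under permutations and change of sign. The function classes in (a) and (b) are invariant under reflection. By \eqref{eq:corr}, it is therefore enough to estimate $\E f(W_i)g(W_j)$ for $i\neq j$, up to an error $O(\sqrt\delta)\|f\|\|g\|$.

\emph{Leading digits.} Let $f\in\F_r$. Since $|W_l-X_l|\leq7d\delta$, the probability that $f(W_l)\neq f(X_l)$ is $O(2^r\delta)$. Also $\|f\|_\infty^2\leq2^r\|f\|^2$. Hence
\[
|B_\U(f,f)-B_\X(f,f)|=O(4^r\delta+\sqrt\delta)\,\|f\|^2 .
\]
Fix $\delta\leq\eta^2$ so small that (a) holds.

\emph{Later digits.} Choose $r'>r$ with $2^{1-r'}\leq\eta\delta/\xi_0$, and let $f,g$ be as in (b). Condition on $\mathbf z=\zeta\X^{(T)}$. Let $E$ be the union of the cells of level $r'$ that meet $[z_i-3d\delta,z_i+3d\delta]$, and define functions on $\R$ by
\[
f_{\mathbf z}(y)=(f\I_E)(z_i+\delta y),\qquad g_{\mathbf z}(y)=g(z_j+\delta y)\,\I\{|y|\leq3d\}.
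\]
The conditional expectation of $f(W_i)g(W_j)$ is $\E f_{\mathbf z}(Y_i)g_{\mathbf z}(Y_j)$.

The function $f_{\mathbf z}$ has mean zero on each cell of a grid with mesh at most $\eta/\xi_0$. Its primitive thus has norm at most $(\eta/\xi_0)\|f_{\mathbf z}\|_2$. So the part of $\hat f_{\mathbf z}$ in $|\xi|<\xi_0$ has norm at most $2\pi\eta\|f_{\mathbf z}\|_2$.

The function $f_{\mathbf z}$ is also constant on the cells of a grid with mesh $h\geq2^{-n}$, and $\Xi h\geq(e/2)^{De^{cJ}}\geq\eta^{-2}$. We can write $|\hat f_{\mathbf z}(\xi)|=P(\xi)\,|\sin(\pi h\xi)/(\pi\xi)|$, where $P$ has period $1/h$ and $\int_0^{1/h}P^2=h^{-2}\|f_{\mathbf z}\|_2^2$. Summing over periods gives
\[
\int_{|\xi|>\Xi}|\hat f_{\mathbf z}|^2\leq\frac2{\pi^2}\sum_{k\geq0}\frac{\|f_{\mathbf z}\|_2^2}{(\Xi h+k)^2}\leq\eta^2\|f_{\mathbf z}\|_2^2 .
\]
Bound the contribution of these two parts by the Cauchy--Schwarz inequality, and that of the remaining band by Proposition \ref{pr:bundle}(b). We obtain
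\[
|\E f_{\mathbf z}(Y_i)g_{\mathbf z}(Y_j)|\leq9\eta\|f_{\mathbf z}\|_2\|g_{\mathbf z}\|_2 .
\]
Finally, averaging over $\mathbf z$,
\[
\E\|f_{\mathbf z}\|_2^2\leq\delta^{-1}\int_{-1}^1f(u)^2\,\PP(|z_i-u|\leq4d\delta)\,du=O(\|f\|^2),
\]
and the same bound holds for $g$. One more application of the Cauchy--Schwarz inequality proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{th:pos}}
\begin{proof}
Fix $0<\eta<1$ and let $Q=\lceil\eta^{-2}\rceil$. Starting from $r_0=0$, apply Proposition \ref{pr:stage} with $r=r_j$ to obtain $r_{j+1}=r'$ and a sampler with form $B_j$, for $0\leq j<Q$. Use the same $D$ and $J$ each time. Let $\U$ be the mixture of these samplers with equal probabilities. It is exchangeable, rational and strict $d$-CTM. It has at most $CDJ$ segments and $CJ$ directions, where $C=C(d,\eta)\geq1$.

Let $n\leq De^{cJ}$, and let $f\in\F_n$ be centered with $\|f\|=1$. For each $j$, decompose
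\[
f=u_j+v_j+z_j,\qquad u_j=P_{r_j}f,\quad v_j=P_{r_{j+1}}f-P_{r_j}f .
\]
The form $B_j$ is symmetric and has norm at most $1$. Proposition \ref{pr:stage} and Lemma \ref{le:pair} give
\begin{align*}
B_j(f,f)&=B_j(u_j,u_j)+B_j(v_j,2u_j+v_j)+B_j(z_j,2f-z_j)\\
&\leq(d-1)^{-2}+\eta+2\|v_j\|+2C_d\eta .
\end{align*}
The $v_j$ are projections of $f$ onto mutually orthogonal spaces, so $Q^{-1}\sum_j\|v_j\|\leq Q^{-1/2}\leq\eta$. Hence
\[
B_\U(f,f)\leq(d-1)^{-2}+(3+2C_d)\eta .
\]
Choose $\eta$ with $(3+2C_d)\eta\leq\eps$. Lemma \ref{le:pair} then gives $R_n(\U)\leq1/(d-1)+\eps$.

It remains to choose $D$ and $J$. We may assume that $D_0$ is an integer. Given $N\geq m\geq m_0$, put
\[
J=\lfloor m/(CD_0)\rfloor,\qquad D=\lfloor N/(CJ)\rfloor\geq D_0 .
\]
Then $CDJ\leq N$ and $CJ\leq m$. For large $m_0$ we have $J\geq J_0$ and
\[
De^{cJ}\geq\frac{Ne^{cJ}}{2CJ}\geq Ne^{c'm},\qquad c'=\frac c{2CD_0}.\qedhere
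\]
\end{proof}

\subsection{Proof of Corollaries \ref{co:main} and \ref{co:cop}}
\begin{proof}
For Corollary \ref{co:main}, apply Theorem \ref{th:neg} with $\eps=(1-\gamma)/2$ and Theorem \ref{th:pos} with $\eps=\gamma-1/(d-1)$. Decrease $c$ to absorb the rounding of $Ne^{cm}$ to an integer. The last two assertions follow by taking $m=N$ and by keeping $m$ fixed, respectively.

For the lower bounds in Corollary \ref{co:cop}, note that when $d=2$ a second singular value at most $\eps$ implies $R_{n,1}\leq(1+\eps)/2<1$. Theorem \ref{th:neg} gives $n\leq Ne^{Cm}$. Here $m\leq N$ in general, and $m\leq2$ if all slopes are $\pm1$.

For the upper bound, choose $d\geq3$ with $2/(d-1)\leq\eps$. Theorem \ref{th:pos} with $m=N$ gives an exchangeable segment vector with $O(\log n)$ segments and $R_n\leq2/(d-1)$. By \eqref{eq:var}, the eigenvalues of $B_\U$ on centered functions in $\F_n$ lie in $[-1/(d-1),2/(d-1)]$. Its first two coordinates form the required pair.
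\end{proof}

\end{document}
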